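# Tower-Type Iteration Bounds for the One-step Smoothing Newton Method for $P_0$-LCP

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how long the global phase of the one-step smoothing Newton method of Zhang and Zhang can last in exact arithmetic. For every choice of its parameters and every odd $n\geqslant 3$, we construct a triangular $P_0$-matrix linear complementarity problem ($P_0$-LCP) with $n$ variables, entries of $O(n)$ bits, and a unique, strictly complementary solution. On this problem the method converges from every starting point, globally linearly in the smoothing parameter and locally quadratically. Yet from every point of $[-1,1]^n$, the number of iterations needed to bring the residual down to 1 is at least a tower of twos of height $(n-3)/2$. For a class of matrices containing the examples, namely $P$-matrices bordered by $m$ zero columns and $m$ equal small rows, we prove an upper bound that matches the lower bound up to three exponentials. We also show that, without the smallness condition, the method can diverge on a uniquely solvable problem in two variables.

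**Key words:** $P_0$-matrix linear complementarity problem, smoothing Newton method, global linear convergence, iteration complexity, lower bound

## 1. Introduction

Given $q\in R^n$ and a matrix $M\in R^{n\times n}$ with no negative principal minor, the $P_0$-LCP asks for $(x,y)$ with

$$x\geqslant 0,\quad y\geqslant 0,\quad x^\top y=0,\quad y=Mx+q. \tag{1.1}$$

Smoothing methods replace the first three conditions by smooth equations that depend on a parameter $\mu$, and apply Newton's method while $\mu$ is driven to zero. Zhang and Zhang [18], building on Qi, Sun and Zhou [16], gave a particularly simple method of this kind. It uses the Chen–Harker–Kanzow–Smale (CHKS) function [7, 13, 17] without a regularization term or a neighborhood of the smoothing path. Their paper asserts global convergence whenever the solution set is nonempty and bounded. Under a nonsingularity condition it also asserts quadratic convergence and the global linear estimate

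$$\mu_{k+1}\leqslant\rho\mu_k\quad\text{for all }k\geqslant0, \tag{1.2}$$

where $\rho<1$ depends on the run. We ask how far (1.2) can be improved into a bound in terms of the data.

Such bounds are known for path-following methods. Burke and Xu proved global linear convergence of a non-interior method [3], and later a complexity bound for $P$-matrices in terms of a condition number [5]. Dai, Diao, Liu and Zhang [9] recently obtained a polynomial bound for a path-following smoothing Newton method in symmetric cone programming. For sufficient matrices, interior-point methods are polynomial in the input length and the handicap; see Ma, Végh and Vladu [14].

On the negative side, Murty [15] and Fathi [11] gave exponential lower bounds for pivoting methods. Allamigeon et al. [1] gave a bound exponential in the dimension for log-barrier methods. Cartis, Gould and Toint [6] showed that Newton's method for nonconvex minimization can need almost $\varepsilon^{-2}$ steps. Closest to our setting, Ben Gharbia and Gilbert [2] showed that the undamped Newton-min method can cycle on a $P$-matrix LCP, and Dussault, Frappier and Gilbert [10] showed that its Harker–Pang globalization can need $n$ iterations.

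Every LCP can be solved by examining $2^n$ systems of linear inequalities. We show that the method of [18] can be slower than any fixed number of iterated exponentials. Put $\exp_0(s):=s$ and $\exp_{j+1}(s):=2^{\exp_j(s)}$. For every fixed choice of the parameters of the method, we prove the following.

(i) There are $P_0$-LCPs with $n=2m+1$ variables and $O(n)$-bit entries that satisfy all hypotheses of [18], and on which all convergence conclusions of [18] hold from every starting point. From every $x^0\in[-1,1]^n$, the residual nevertheless exceeds 1 for $\exp_{m-1}(1)$ iterations, and (1.2) forces $1-\rho\leqslant1/\exp_m(1)$. The lower bound allows any positive target for $\mu$ not exceeding its current value, and the usual monotone Armijo tests (Theorem 4.4, Corollary 4.5).

(ii) Suppose $M$ is a $P$-matrix bordered by $m$ zero columns and $m$ equal, sufficiently small rows. Then every solvable problem is solved to residual $\varepsilon$ in $\exp_{m+2}(C\log B)$ iterations, where $B\geqslant2$ bounds $\|q\|$, $\|x^0\|$ and $1/\varepsilon$, and $C$ depends on $M$ (Theorem 3.3). For the matrices in (i), the worst case is at least $\exp_{m-1}(c\log B)$ for some $c>0$ and all large $B$.

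(iii) If the rows are not small, the method can diverge on a uniquely solvable problem with $n=2$ (Proposition 3.1). Thus Lemma 3.2 and Theorem 3.3 of [18] do not hold as stated, and the convergence in (i) needs its own proof.

We know of no published non-elementary lower bound for a Newton-type method on LCPs on which it converges. Our matrices are triangular, so the problems themselves can be solved by forward substitution. They are neither monotone nor sufficient.

Section 2 recalls the method and analyzes one step. Section 3 treats global convergence and the upper bound, and Section 4 the lower bound. Sections 5 and 6 give explicit instances and conclusions.

Throughout, $\|\cdot\|$ is the 2-norm, $e$ is a vector of ones, $e_i$ is a unit vector, and minima of vectors are taken componentwise. All arithmetic is exact.

## 2. The One-step Smoothing Newton Method

For $z=(x,y,\mu)$ let

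$$H(z):=\begin{pmatrix}Mx+q-y\\ \Phi(z)\\ \mu\end{pmatrix},\qquad \Phi_i(z):=x_i+y_i-\sqrt{(x_i-y_i)^2+4\mu^2}. \tag{2.1}$$

**Algorithm 2.1** ([18]).

*Step 0.* The parameters are $\beta,\delta,\sigma\in(0,1)$ and $\mu_0>0$. Given $x^0$, put $z^0:=(x^0,Mx^0+q,\mu_0)$ and $k:=0$.

*Step 1.* With $\sigma_k:=\min\{\sigma,\mu_k\}$, solve $H(z^k)+H'(z^k)\Delta z^k=(0,0,\sigma_k\mu_k)$.

*Step 2.* Take as $\lambda_k$ the first $\lambda$ among $1,\delta,\delta^2,\ldots$ that passes the test

$$\|H(z^k+\lambda\Delta z^k)\|\leqslant[1-\beta(1-\sigma_k)\lambda]\|H(z^k)\|. \tag{2.2}$$

*Step 3.* Put $z^{k+1}:=z^k+\lambda_k\Delta z^k$, increase $k$, and return to Step 1.

A step is *full* if $\lambda_k=1$ and *damped* otherwise. By [18, Lemma 2.1 and Theorem 2.2], $H'(z)$ is nonsingular for $\mu>0$, and the algorithm generates an infinite sequence with $y^k=Mx^k+q$ and $\mu_{k+1}=[1-(1-\sigma_k)\lambda_k]\mu_k$.

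REMARK. Our lower bound holds for more general schemes. In an *admissible variant*, $\sigma_k\in(0,1]$ is chosen arbitrarily, and (2.2) is replaced by any test such that

- $\lambda$ passes if $\|H(z^k+\lambda\Delta z^k)\|\leqslant(1-\beta\lambda)\|H(z^k)\|$;
- $\lambda$ fails if $\|H(z^k+\lambda\Delta z^k)\|>\|H(z^k)\|$.

Algorithm 2.1 is admissible. The test $\|H(z^k+\lambda\Delta z^k)\|^2\leqslant(1-\beta\lambda)\|H(z^k)\|^2$, of the kind used in [16], also qualifies.

The proof of [18, Theorem 4.1] establishes the following statement, which is not affected by Proposition 3.1.

THEOREM 2.2 ([18]). *Suppose the iterates of Algorithm 2.1 converge to a zero $z^*$ of $H$, and all $V\in\partial H(z^*)$ are nonsingular. Then $\lambda_k=1$ for large $k$, the convergence is quadratic, and (1.2) holds for some $\rho<1$.*

We now describe one iteration, omitting the index $k$ from the iterate. Put

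$$r:=\Phi(z)/2,\qquad X_i:=x_i-r_i,\qquad S_i:=y_i-r_i,\qquad h:=\|H(z)\|/2=\|(r,\mu/2)\|.$$

The standard identities for the CHKS function read

$$X_i,S_i>0,\qquad X_iS_i=\mu^2,\qquad X_i-S_i=x_i-y_i,\qquad 0<\min\{x_i,y_i\}-r_i\leqslant\mu. \tag{2.3}$$

Let $(\hat x,\hat y,\sigma_k\mu):=z+\Delta z$ be the Newton point. For $\lambda\in[0,1]$, an argument $\lambda$ denotes evaluation at $z+\lambda\Delta z$. Define

$$E(\lambda):=(1-\lambda)r-r(\lambda),\quad \nu:=1-(1-\sigma_k)\lambda,\quad g_i:=\hat y_i-\sigma_kS_i,\quad \theta_i:=\lambda g_i/S_i.$$

Then $\mu(\lambda)=\nu\mu$ and

$$(r(\lambda),\mu(\lambda)/2)=(1-\lambda)(r,\mu/2)+(-E(\lambda),\lambda\sigma_k\mu/2). \tag{2.4}$$

The next lemma uses the concavity of the CHKS function, which was also exploited in [4].

LEMMA 2.3. *In any admissible variant, the following hold for each index $i$.*

*(a) $S_i\hat x_i+X_i\hat y_i=2\sigma_k\mu^2$. In particular, $\hat x_i>-\mu^2\hat y_i/S_i^2$.*

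*(b) $0\leqslant E_i(\lambda)\leqslant\lambda(\mu-\min\{\hat x_i,\hat y_i\})$.*

*(c) $X_i(\lambda)=X_i(\nu-\theta_i)+E_i(\lambda)$ and $S_i(\lambda)=S_i(\nu+\theta_i)+E_i(\lambda)\geqslant(1-\lambda)S_i+\lambda\hat y_i$.*

*(d) If $g_i\leqslant0$, then $E_i(\lambda)\leqslant\lambda|g_i|$. If $\lambda\leqslant1/4$ and $|\theta_i|\leqslant1/4$, then $E_i(\lambda)\leqslant2\lambda|g_i\theta_i|$.*

*Proof.* We drop the index $i$. The gradient of $r$ is $(S,X,-2\mu)/(X+S)$. Since $r$ is positively homogeneous, the Newton equation says that this gradient is orthogonal to the Newton point. This is (a).

The function $E$ is convex with $E(0)=E'(0)=0$. Hence $0\leqslant E(\lambda)\leqslant\lambda E(1)=-\lambda r(1)$, and (2.3) gives (b).

By definition, $S(\lambda)=(1-\lambda)S+\lambda\hat y+E(\lambda)$, and likewise for $X(\lambda)$. Substituting $\hat y=S(\sigma_k+g/S)$ and, from (a), $\hat x=X(\sigma_k-g/S)$ gives (c).

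Finally, $X(\lambda)S(\lambda)=\nu^2XS$. If $g\leqslant0$, then $X(\lambda)\geqslant\nu X$, so $S(\lambda)\leqslant\nu S$ and $E(\lambda)\leqslant-S\theta=\lambda|g|$. In the second case of (d) we have $\nu-\theta\geqslant1/2$ and $S(\lambda)\leqslant S\nu^2/(\nu-\theta)$. Thus $E(\lambda)\leqslant S\theta^2/(\nu-\theta)\leqslant2\lambda|g\theta|$. □

## 3. Global Convergence

A nonempty bounded solution set does not guarantee convergence.

PROPOSITION 3.1. *Let $c:=\frac{\mu_0}2\min\{\sigma,\frac{\mu_0}2\}$, $a\geqslant(2+3\mu_0)/c$, and*

$$M=\begin{pmatrix}1&0\\-a&0\end{pmatrix},\qquad q=\begin{pmatrix}0\\1\end{pmatrix}.$$

*The only solution of (1.1) has $x=0$. Started at $x^0=0$, Algorithm 2.1 generates an unbounded sequence with $\mu_k\geqslant\mu_0/2$ for all $k$.*

*Proof.* At a solution, $y_1=x_1$ forces $x_1=0$, and then $y_2=1$ forces $x_2=0$.

Initially $h\leqslant3\mu_0/2$, and $h$ never increases. Since $1-ax_1=y_2>r_2\geqslant-h$, we have $x_1^k<c/2$ for all $k$. Also $X_1=S_1=\mu$, so $\hat x_1=\sigma_k\mu_k$ by Lemma 2.3(a).

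Suppose $k$ is the first index with $\mu_k<\mu_0/2$. Then $\hat x_1\geqslant c$ in all earlier iterations, and $\pi:=\prod_{l<k}(1-\lambda_l)\leqslant\mu_k/\mu_0<1/2$. Hence $x_1^k\geqslant c(1-\pi)>c/2$, a contradiction.

If the sequence were bounded, it would lie in a compact subset of $\{\mu>0\}$. Then $E(\lambda)=O(\lambda^2)$ uniformly in $k$, so by (2.4) the steps $\lambda_k$ would be bounded away from zero. This would give $\mu_k\to0$. □

The proof of [18, Lemma 3.2] uses coercivity of $H$ for $\mu$ bounded away from zero. Here coercivity fails along $x=(0,s)$, $y=(0,1)$, $s\to\infty$. We next show that convergence is restored when the lower left block is small.

For a $P$-matrix $A\in R^{d\times d}$, let $\kappa(A)$ be the maximum of $\|(I-D+DA)^{-1}\|$ over diagonal $D$ with entries in $[0,1]$. We use the following result of Chen and Xiang [8]: $\kappa(A)$ is finite, and the unique solution $u^*$ of the LCP with data $(A,p)$ satisfies

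$$\|u-u^*\|\leqslant\kappa(A)\|\min\{u,Au+p\}\|\quad\text{for all }u\in R^d. \tag{3.1}$$

ASSUMPTION 3.2. *We have $n=d+m$ with $d,m\geqslant1$, and*

$$M=\begin{pmatrix}A&0\\ eb^\top&0\end{pmatrix},\qquad 12n\,\kappa(A)\|b\|\leqslant(1-\beta)(1-\sigma),$$

*where $A\in R^{d\times d}$ is a $P$-matrix and $b\in R^d$.*

Such an $M$ is a $P_0$-matrix.

THEOREM 3.3. *Under Assumption 3.2 there is a constant $C$, depending only on $M,\beta,\delta,\sigma,\mu_0$, with the following property. If (1.1) is solvable, $\varepsilon>0$, and $B\geqslant\max\{2,\|q\|,\|x^0\|,1/\varepsilon\}$, then Algorithm 2.1 reaches $\|H(z^k)\|\leqslant\varepsilon$ within $\exp_{m+1}(B^C)$ iterations.*

*Proof.* Suppose $\|H(z^k)\|>\varepsilon$ for $0\leqslant k\leqslant N$. We bound $N$, considering only these iterates. The constant $C$ may grow from line to line.

*Step 1: a lower bound on $\mu$.* We have $\|H(z^0)\|\leqslant B^C$, so (2.2) gives $\Lambda:=\sum_{k<N}\lambda_k\leqslant C\ln B$. There are at most $\Lambda$ full steps, and each at most doubles $\ln(1/\sigma_k)$. A damped step increases $\ln(1/\sigma_k)$ by at most $-\ln(1-\lambda_k)\leqslant\lambda_k/(1-\delta)$. Therefore

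$$\ln(1/\sigma_k)\leqslant2^\Lambda\big(\ln(1/\sigma_0)+\Lambda/(1-\delta)\big)\leqslant B^C.$$

Hence $\mu_k\geqslant\sigma_k\geqslant\underline\mu:=2^{-B^C}$.

*Step 2: bounded quantities.* Let $(x^*,y^*)$ be a solution. Let $u,\hat u,u^*$ be the first $d$ components of $x,\hat x,x^*$, and write $\kappa=\kappa(A)$. By (2.3), (3.1) and $\mu\leqslant2h$,

$$\|u-u^*\|\leqslant\kappa(\|r\|+\sqrt d\,\mu)\leqslant3\kappa\sqrt d\,h.$$

With $D_{ii}=X_i/(X_i+S_i)$, the Newton equation gives

$$[(I-D+DA)(\hat u-u)]_i=-r_i+\frac{2\mu\Delta\mu}{X_i+S_i}\qquad(i\leqslant d).$$

The last term has modulus at most $\mu$, so also $\|\hat u-u\|\leqslant3\kappa\sqrt d\,h$. Put $\eta:=(1-\beta)(1-\sigma)/\sqrt n$. By Assumption 3.2,

$$\hat y_i=y_i^*+b^\top(\hat u-u^*)\geqslant-\eta h/2\qquad(i>d). \tag{3.2}$$

Moreover $\|u^*\|\leqslant\kappa\|q\|$ by (3.1), and $y,\hat y$ are affine functions of $u,\hat u$ alone. So some $G\in[1,B^C]$ bounds $h$, all $S_i$, all $|g_i|$, and $X_1,\ldots,X_d$.

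*Step 3: the cause of a short step.* Put

$$\bar\theta:=\frac{\eta\varepsilon}{8G}\leqslant\frac14,\qquad \bar\lambda:=\frac{\bar\theta\underline\mu^2}{4G^2}\leqslant\frac{\bar\theta}4.$$

Call an iteration *short* if $\lambda_k\leqslant\delta\bar\lambda$, and *long* otherwise. In a short iteration the trial step $\lambda:=\lambda_k/\delta\leqslant\bar\lambda$ failed (2.2). By (2.4),

$$h(\lambda)\leqslant[1-(1-\sigma_k)\lambda]h+\|E(\lambda)\|.$$

Hence $E_i(\lambda)>\eta\lambda h$ for some $i$. We *charge* the iteration to one such $i$.

Since $h>\varepsilon/2$, Lemma 2.3(d) shows that $|\theta_i|>\bar\theta$. If $i\leqslant d$, then $S_i\geqslant\underline\mu^2/G$ would give $|\theta_i|\leqslant\bar\theta$. Thus $i>d$.

We also have $S_i<\lambda|g_i|/\bar\theta\leqslant|g_i|/4$. If $g_i\leqslant0$, then (3.2) gives $|g_i|\leqslant|g_i|/4+\eta h/2$. Lemma 2.3(d) then gives $E_i(\lambda)\leqslant\eta\lambda h$, a contradiction. Hence $g_i>0$. Applying Lemma 2.3(c) to the accepted step, we obtain

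$$\hat y_i>0,\qquad S_i^{k+1}\geqslant(1-\lambda_k+\delta\bar\theta)S_i^k\geqslant(1+\delta\bar\theta/2)S_i^k. \tag{3.3}$$

*Step 4: counting.* Order the last $m$ indices so that $q_{d+1}\geqslant\cdots\geqslant q_{d+m}$. The corresponding rows of $M$ are equal, so $\hat y_{d+1}\geqslant\cdots\geqslant\hat y_{d+m}$ in every iteration. Let $N_j$ count the iterations that are long or are charged to one of $d+1,\ldots,d+j$. Then

$$N_0\leqslant\Lambda/(\delta\bar\lambda)\leqslant2^{B^C},\qquad N_m=N.$$

Fix $j\geqslant1$, and put $i:=d+j$ and $\psi_k:=\ln(G/S_i^k)\geqslant0$. In every iteration $E_i(\lambda_k)\leqslant2G$, by the definition of $E$. Lemma 2.3(c) and $X_i=\mu^2/S_i\leqslant4G^2/S_i$ give

$$X_i^{k+1}\leqslant X_i^k(1+G/S_i^k)+2G\leqslant10G(G/S_i^k)^2.$$

Consequently

$$\psi_{k+1}\leqslant2\psi_k+\Gamma,\qquad\Gamma:=\ln(10G^2/\underline\mu^2)\leqslant B^C.$$

In an iteration charged to $i$, (3.3) shows that $\psi_k$ falls by at least $c:=\ln(1+\delta\bar\theta/2)\geqslant B^{-C}$. In an iteration charged to a larger index, (3.3) and the ordering give $\hat y_i>0$. Then $S_i^{k+1}\geqslant(1-\lambda_k)S_i^k$, so $\psi_{k+1}\leqslant\psi_k+2\lambda_k$.

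Let $n_k$ be the number of iterations before $k$ that are charged to $i$, and put

$$\Psi_k:=\psi_k+\Gamma+2\sum_{k\leqslant l<N}\lambda_l+cn_k.$$

This quantity at most doubles in the $N_{j-1}$ iterations counted earlier, and does not increase in the others. Also $\Psi_0\leqslant B^C$, because $1/S_i^0=X_i^0/\mu_0^2\leqslant B^C$. Hence

$$c(N_j-N_{j-1})\leqslant\Psi_N\leqslant2^{N_{j-1}}B^C.$$

So $N_j\leqslant Q2^{N_{j-1}}$ for all $j\geqslant1$, with some $Q\in[1,B^C]$. Since $3Q\leqslant4^Q$, we get $N_j+2Q\leqslant2^{N_{j-1}+2Q}$. Therefore $N+1\leqslant\exp_m(N_0+2Q)\leqslant\exp_{m+1}(B^C)$. □

COROLLARY 3.4. *Let Assumption 3.2 hold, and let (1.1) have a solution with $y_i^*>0$ for all $i>d$. Then this solution is unique, and all $V\in\partial H(z^*)$ are nonsingular, where $z^*=(x^*,y^*,0)$. From every starting point, Algorithm 2.1 converges quadratically to $z^*$ and satisfies (1.2) for some $\rho<1$.*

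*Proof.* The vector $u^*$ is unique. It determines $y^*$, and then $x_i^*=0$ for $i>d$. Theorem 3.3 gives $H(z^k)\to0$. By (3.1), $u^k\to u^*$, and so $y^k\to y^*$. Since $\min\{x^k,y^k\}\to0$, also $x_i^k\to0$ for $i>d$.

A null vector of $V\in\partial H(z^*)$ has the form $(\xi,M\xi,0)$ with $(I-D+DM)\xi=0$. Here $D$ is diagonal with entries in $[0,1]$, and $D_{ii}=0$ for $i>d$. As $\kappa(A)$ is finite, $\xi=0$. Theorem 2.2 now applies. □

## 4. A Tower Lower Bound

Fix $\beta,\delta\in(0,1)$, integers $m,L\geqslant1$ and a scale $\omega>0$. Let $n:=2m+1$, and choose

$$0<\gamma\leqslant\frac{(1-\beta)(1-\delta)}{16},\qquad 0<\alpha\leqslant\frac\gamma n,\qquad K\geqslant\frac{2^{12}}{\delta\alpha^2\gamma^{2m}}. \tag{4.1}$$

For $0\leqslant i\leqslant m$ put $T_i:=\omega\gamma^{i-m}K^{L+4}$ and $Y_i:=\alpha T_i$.

The problem has *chain* indices $0,\ldots,m$ and *counter* indices $1',\ldots,m'$. Write $v_i:=T_i-x_i$ for chain indices and $v_{-1}:=0$. Define $y=Mx+q$ by

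$$y_i=\tfrac12v_{i-1}-v_i\quad(0\leqslant i\leqslant m),\qquad y_{l'}=\alpha\Big(\tfrac12T_l-\sum_{i=0}^mv_i\Big)\quad(1\leqslant l\leqslant m). \tag{4.2}$$

Thus $M$ has the block form of Assumption 3.2 with $b=\alpha e$. The matrix $A$ is lower bidiagonal, with diagonal entries $1$ and subdiagonal entries $-1/2$. We have $\|M\|\leqslant2$, and $\kappa(A)\leqslant2$ because $\|I-A\|\leqslant1/2$. The unique solution is strictly complementary:

$$x_i^*=T_i,\quad y_i^*=0,\qquad x_{l'}^*=0,\quad y_{l'}^*=Y_l/2.$$

The chain activates one new index with each full step, a familiar behavior of active-set Newton methods (compare [10]). The tower comes from the counters. By Lemma 2.3(a),

$$\hat x_{l'}=X_{l'}\big(2\sigma_k-\hat y_{l'}X_{l'}/\mu^2\big),$$

which resembles Newton's classical iteration for a reciprocal. A large counter is roughly squared while $\hat y_{l'}<0$. Once $\hat y_{l'}>0$ it must come down, and the line search lets it fall only by a bounded factor per iteration. Meanwhile the later counters continue to be squared. So $N$ iterations spent on one counter lead to about $2^N$ iterations on the next.

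We now make this precise. Consider a run of an admissible variant with $\|x^0\|_\infty\leqslant\omega$ and $\mu_0\leqslant\omega$. Dividing $q$ and all iterates by $\omega$ gives another such run, so in the lemmas we take $\omega=1$. Then

$$\mu\leqslant1,\qquad\gamma Y_i\geqslant100n\quad(0\leqslant i\leqslant m),\qquad h\leqslant2T_0. \tag{4.3}$$

For the last bound, note that initially $y_0\geqslant-T_0-1$, $y_i\geqslant-2$ for $1\leqslant i\leqslant m$, and $y_{l'}\geqslant-2\alpha T_0$. By (2.3), the initial value of $h$ is at most $T_0+2m\alpha T_0+3n+1/2\leqslant2T_0$, and $h$ never increases.

Iteration $k$ and its iterate $z^k$ belong to *phase* $j$ if exactly $j$ earlier steps were full. Let $\pi$ be the product of the factors $1-\lambda$ over the earlier steps of the same phase. We shall show that the following hold throughout phase $j$, for $0\leqslant j\leqslant m$.

- (P1) $|v_i|\leqslant1$ for $i<j$, $\ |v_j-\pi T_j|\leqslant1$, and $|v_i-T_i|\leqslant1$ for $i>j$.
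- (P2) $\pi\geqslant(1-\delta)/2$.
- (P3) $S_{l'}\geqslant Y_l/4$ for $1\leqslant l<j$, and $S_{j'}\geqslant(1-\pi)Y_j/4$ if $j\geqslant1$.

LEMMA 4.1. *Suppose an iterate of phase $j\leqslant m$ satisfies (P1)–(P3). Then*

$$|\hat v_i|\leqslant1\quad(i\leqslant j),\qquad|\hat v_i-T_i|\leqslant1\quad(i>j), \tag{4.4}$$

$$Y_l/4\leqslant\hat y_{l'}\leqslant Y_l\quad(1\leqslant l\leqslant j),\qquad-2\gamma Y_j\leqslant\hat y_{l'}\leqslant-\gamma Y_j/4\quad(l>j), \tag{4.5}$$

$$h\geqslant-y_j\geqslant4\gamma T_j/(1-\beta), \tag{4.6}$$

$$\lambda/2+\sum_{i\neq j'}E_i(\lambda)\leqslant3\gamma T_j\lambda\qquad(0\leqslant\lambda\leqslant1). \tag{4.7}$$

*The sum runs over all chain and counter indices except $j'$, with no exception if $j=0$.*

*Proof.* For a chain index put $w_i:=x_i-y_i=T_i-v_{i-1}/2$. Lemma 2.3(a) gives

$$\hat y_i=\frac{2\sigma_k\mu^2-S_i\hat w_i}{X_i+S_i},\qquad\hat x_i=\frac{2\sigma_k\mu^2+X_i\hat w_i}{X_i+S_i}.$$

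We prove (4.4) by induction on $i$. If $i\leqslant j$, then $X_i\geqslant w_i\geqslant T_i/2$, so $S_i\leqslant2/T_i$. The induction hypothesis gives $|\hat w_i|\leqslant2T_i$. Hence $|\hat y_i|\leqslant12/T_i\leqslant1/2$, and $|\hat v_i|=|\hat v_{i-1}/2-\hat y_i|\leqslant1$.

If $i>j$, then $\pi\geqslant8\gamma$ gives $v_{i-1}\geqslant8T_i-1$. So $S_i\geqslant-w_i\geqslant T_i$ and $X_i\leqslant1/T_i$. The induction hypothesis gives $|\hat w_i|\leqslant T_i+(T_{i-1}+1)/2\leqslant T_i/\gamma$. Hence $|\hat x_i|\leqslant(2+1/\gamma)/T_i\leqslant1$. This proves (4.4).

It follows that $\sum_i\hat v_i$ differs from $\sum_{j<i\leqslant m}T_i$ by at most $n\leqslant\gamma T_j/100$. The latter sum vanishes if $j=m$, and otherwise lies in $[\gamma T_j,\frac{16}{15}\gamma T_j]$. Substitution in (4.2) gives (4.5).

Next, $h\geqslant-r_j>-y_j\geqslant\pi T_j-3/2\geqslant(1-\delta)T_j/4$. With (4.1) this gives (4.6).

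For (4.7) we use Lemma 2.3(b). Chain indices satisfy $\hat x_i\geqslant-1$ and $\hat y_i\geqslant-2$, except that for $i=j+1$ we only have $\hat y_i\geqslant-\gamma T_j-2$. For $l>j$, we have $\hat y_{l'}\geqslant-2\gamma Y_j$, and $\hat x_{l'}>0$ by Lemma 2.3(a). For $l<j$, we have $\hat y_{l'}>0$, and $\hat x_{l'}\geqslant-16/Y_l\geqslant-1$ by Lemma 2.3(a) and (P3). The left side of (4.7) is therefore at most

$$\lambda(1/2+3n+\gamma T_j+2m\alpha\gamma T_j)\leqslant3\gamma T_j\lambda.\qquad\square$$

LEMMA 4.2. *In each iteration of a phase $j\leqslant m$, (P1)–(P3) hold and the line search terminates. Phase 0 consists of one full step. A damped step in phase $j\geqslant1$ satisfies*

$$S_{j'}<2,\qquad\lambda_k\geqslant\delta S_{j'}/(4Y_j). \tag{4.8}$$

*Proof.* Properties (P1)–(P3) hold at $z^0$. Suppose they hold at the current iterate. If $j=0$, or if $E_{j'}(\lambda)\leqslant\lambda Y_j$, then (2.4), (4.7) and (4.6) give

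$$h(\lambda)\leqslant(1-\lambda)h+4\gamma T_j\lambda\leqslant(1-\beta\lambda)h,$$

so $\lambda$ passes. In particular $\lambda_0=1$.

Let $j\geqslant1$. If $S_{j'}\geqslant2$, then Lemma 2.3(a),(b) give $E_{j'}(1)\leqslant1+Y_j/4\leqslant Y_j$, and the step is full. If $S_{j'}<2$, then $0\leqslant g_{j'}\leqslant Y_j$. Every $\lambda\leqslant S_{j'}/(4Y_j)$ then passes, by Lemma 2.3(d). This proves termination and (4.8).

After a damped step, (P1) follows from (4.4), and (P3) follows from (4.5) and Lemma 2.3(c). Before that step, (P3) and $S_{j'}<2$ give $\pi\geqslant1-8/Y_j\geqslant7/8$. The new value of $\pi$ is thus at least $\frac78(1-\delta)$, which gives (P2).

After a full step with $j<m$, the same estimates give (P1)–(P3) for phase $j+1$, with $\pi=1$. □

We measure counter $l'$ by

$$t_l:=X_{l'}/\mu=\mu/S_{l'},\qquad a_l:=\log_Kt_l.$$

A superscript $+$ denotes the value at the next iterate.

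LEMMA 4.3. *Consider an iteration of a phase $j\leqslant m$ in which $a_l\geqslant0$ for all $l>j$.*

*(a) $a_l^+\geqslant a_l$ for all $l>j$.*

*(b) If $j\geqslant1$ and $a_j\geqslant1$, then*

$$\lambda_k\leqslant K^{-a_j}<1,\qquad a_j^+\geqslant a_j-1,\qquad a_l^+\geqslant2a_l-a_j-1\quad(l>j).$$

*Proof.* Write $\lambda=\lambda_k$. For $l>j$ we have $S_{l'}\leqslant1$. Lemma 2.3(c), (4.5), (4.3) and $\mu^+\leqslant\mu$ give

$$t_l^+\geqslant t_l\Big(1-\lambda+\frac{\lambda\gamma Y_j}{4S_{l'}}\Big)\geqslant t_l\Big(1+\frac{\lambda\gamma Y_j}{8S_{l'}}\Big). \tag{4.9}$$

This proves (a).

For (b), write $S,X,g,\theta$ for the quantities with index $j'$, and put $E:=E_{j'}(\lambda)$, $Y:=Y_j$ and $t:=t_j\geqslant K$. Since $S\leqslant1/t\leqslant1$, (P3) gives $\pi\geqslant7/8$. By (P1), $\sum_iv_i\geqslant\pi T_j-n\geqslant\frac34T_j$. Hence

$$r_{j'}<y_{j'}\leqslant-Y/4.$$

The accepted step satisfies $h(\lambda)\leqslant h$. By (2.4), (4.7) and (4.6),

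$$\|(r-Ee_{j'},\mu/2)\|\leqslant h(\lambda)+\lambda h+3\gamma T_j\lambda\leqslant(1+2\lambda)h.$$

Squaring gives $2|r_{j'}|E\leqslant8\lambda h^2$, so $E\leqslant16\lambda h^2/Y$. By (4.1) and (4.3),

$$h^2/Y^2\leqslant4/(\alpha\gamma^m)^2\leqslant2^{-10}K.$$

Also $g\geqslant Y/4-1\geqslant Y/8$, so $\lambda Y\leqslant8\theta S$. Together these yield

$$E\leqslant K\theta S/8. \tag{4.10}$$

Since $X=t^2S$, Lemma 2.3(c) now gives

$$0<X^+\leqslant S\big[t^2(1-\theta)+K\theta/8\big].$$

The bracket is negative for $\theta\geqslant2$, so $\theta<2$. It follows that

$$\lambda\leqslant16S/Y\leqslant1/t,\qquad S^+\leqslant S(3+K/4)\leqslant KS/2.$$

As $\mu^+\geqslant\mu/2$, we obtain $t_j^+\geqslant t_j/K$.

Finally, the step is damped, so (4.8) and (4.9) give, for $l>j$,

$$t_l^+\geqslant t_l\,\frac{\delta\gamma}{32}\,\frac{S_{j'}}{S_{l'}}\geqslant\frac{t_l^2}{Kt_j}.\qquad\square$$

THEOREM 4.4. *Let $M$ and $q$ be given by (4.1)–(4.2). Run any admissible variant with constants $\beta,\delta$, with $\|x^0\|_\infty\leqslant\omega$ and $0<\mu_0\leqslant\omega$. Then*

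*(i) $\min_iy_i^k\leqslant-\omega$ and $\|H(z^k)\|\geqslant2\omega$ for all $k\leqslant\exp_{m-1}(L)$;*

*(ii) $\mu_{k+1}\geqslant(1-1/\exp_m(L))\mu_k$ for some $k$.*

*Proof.* Take $\omega=1$ and put $L_j:=\exp_{j-1}(L)$. We claim that if phase $j\in\{1,\ldots,m\}$ is reached, then its first iterate satisfies

$$a_l\geqslant L_j+3\qquad(j\leqslant l\leqslant m). \tag{4.11}$$

At $z^0$ we have $y_{l'}\leqslant\alpha(T_1/2-T_0-T_1+n)\leqslant-\alpha T_0$. So $t_l\geqslant X_{l'}\geqslant\alpha T_0-1\geqslant K^{L+3}$ for every $l$. By Lemma 4.3(a), the hypothesis of that lemma persists through all phases $j\leqslant m$, and (4.11) holds for $j=1$.

Suppose (4.11) holds for some $j<m$, and that phase $j$ ends. By Lemma 4.3(b), its last iterate has $a_j<1$, and $a_j$ falls by at most 1 per iteration while $a_j\geqslant1$. So for each $s=1,\ldots,L_j$, some iterate of the phase has $a_j\in[s,s+1)$. In each of these $L_j$ distinct iterations,

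$$a_l^+-(L_j+2)\geqslant2\,[a_l-(L_j+2)]\qquad(l>j).$$

The quantity in brackets is at least 1 when the phase begins, and it does not decrease during the phase. After the phase we therefore have $a_l\geqslant2^{L_j}+L_j+2\geqslant L_{j+1}+3$. This proves (4.11).

Suppose phase $m$ is reached. By (4.11) and Lemma 4.3(b), it contains more than $L_m$ iterations, and its first step has $\lambda_k\leqslant2^{-L_m}=1/\exp_m(L)$. If phase $m$ is not reached, an earlier phase is infinite, and (P2) forces $\lambda_k\to0$.

In both cases all iterates with $k\leqslant L_m$ lie in phases $0,\ldots,m$, so (4.6) gives (i). Part (ii) follows from $\mu_{k+1}\geqslant(1-\lambda_k)\mu_k$. □

COROLLARY 4.5. *Fix the parameters of Algorithm 2.1. For each $m\geqslant1$ there is a lower triangular $P_0$-matrix $M$ of order $n=2m+1$, with $\|M\|\leqslant2$ and entries of $O(n)$ bits, that has the following properties.*

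*(a) For some integer vector $q$ with $O(n)$-bit entries, (1.1) has a unique, strictly complementary solution, at which $H'$ is nonsingular. From every starting point, Algorithm 2.1 converges to it quadratically and satisfies (1.2) for some $\rho<1$. From every $x^0\in[-1,1]^n$, we have $\|H(z^k)\|>1$ for all $k\leqslant\exp_{m-1}(1)$, and necessarily $1-\rho\leqslant1/\exp_m(1)$.*

*(b) Let $N(B)$ be the largest number of iterations needed to reach $\|H(z^k)\|\leqslant1$, over all $q,x^0$ of norm at most $B$ for which (1.1) is solvable. There are $c,C>0$, depending on $m$ and the parameters, such that for all large $B$,*

$$\exp_{m-1}(c\log B)\leqslant N(B)\leqslant\exp_{m+2}(C\log B).$$

*Proof.* Take $\gamma$ and then $\alpha$ to be the largest integer powers of 2 that satisfy (4.1) and

$$24n^{3/2}\alpha\leqslant(1-\beta)(1-\sigma). \tag{4.12}$$

Take $K$ and $\omega$ to be the smallest powers of 2 that satisfy (4.1) and $\omega\geqslant\max\{1,\mu_0\}$. Then $\log K=O(n)$ and $q$ is integral. Since $\kappa(A)\leqslant2$ and $\|b\|\leqslant\alpha\sqrt n$, (4.12) implies Assumption 3.2.

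Part (a) follows from Corollary 3.4 and Theorem 4.4 with $L=1$. For (b), note that $M$ does not depend on $L$, while $\|q\|$ is a constant multiple of $K^L$. Theorem 4.4 with $x^0=0$ gives the lower bound, and Theorem 3.3 gives the upper bound. □

## 5. Explicit Instances

The experiments in [18] use $\beta=0.25$, $\delta=0.75$ and $\sigma=\mu_0=10^{-4}$, mostly with $x^0=e$. They report at most eight iterations on problems with up to 256 variables.

For these parameters and $m\leqslant7$, conditions (4.1) and (4.12) hold with $\gamma=10^{-2}$, $\alpha=10^{-4}$ and $K=10^{4m+12}$. Taking $L=\omega=1$ gives $\|q\|_\infty=T_0=10^{22m+60}$. Table 1 lists what Theorem 4.4 guarantees from $x^0=e$. These are proved bounds for exact arithmetic, not results of computation, and the constants have not been optimized.

*Table 1.* Lower bounds for convergent runs of Algorithm 2.1

| $n$ | $\Vert q\Vert_\infty$ | Complementary index sets | Iterations with $\Vert H\Vert>1$, at least |
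|---|---|---|---|
| 11 | $10^{170}$ | $2048$ | $65536$ |
| 13 | $10^{192}$ | $8192$ | $2^{65536}$ |
| 15 | $10^{214}$ | $32768$ | $2^{2^{65536}}$ |

## 6. Conclusions

The global linear estimate of [18] cannot be improved to an iteration bound that is an elementary function of the input length. This is so even for triangular problems with a strictly complementary solution on which the method converges from every point. Within the class of Assumption 3.2, the worst case is a tower whose height equals the number of zero columns, up to an additive constant.

The lower bound does not depend on the choice $\sigma_k=\min\{\sigma,\mu_k\}$, so no other choice of $\sigma_k\in(0,1]$ removes it. It does use the unregularized map (2.1) and a monotone backtracking search. It therefore makes no claim about regularized methods such as [12] or path-following methods such as [5, 9]. We leave open whether, over all rational $P_0$-LCPs, the time that convergent runs take to reach a fixed accuracy has any computable bound in terms of the input.
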